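\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\LT}{LT}
\DeclareMathOperator{\PWC}{PWC}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Two hidden layers of threshold neurons]{Two hidden layers of threshold neurons: a short proof and sharp sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khalife, Cheng and Basu proved that linear threshold neural networks compute exactly the piecewise constant functions on $\R^n$, that two hidden layers are enough and, for $n\geq 2$, needed, and that $3s$ neurons suffice for a function given on a complex of $s$ polyhedra. We give a short, self-contained proof of the whole statement. The network is written down in one formula, from one sample point in each polyhedron, without inclusion--exclusion. A single hidden layer is ruled out by evaluating at the four corners of a rectangle. A separate count, applied to the same network, improves $3s$ to the sharp bound $2s-2$ for nonconstant functions.
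\end{abstract}

\maketitle

\section{Introduction}

Once an activation function is chosen, one would like to know which functions the resulting neural networks compute exactly, and how many layers and neurons this takes. For rectified linear units, the functions are the continuous piecewise linear ones~\cite{ABMM}. For the threshold activation, Khalife, Cheng and Basu~\cite[Theorem~1]{KCB} showed that they are the piecewise constant ones, with arbitrary values allowed on the lower-dimensional pieces. They also showed that two hidden layers suffice, that one does not, and that the number of neurons can be kept linear in the number of polyhedra.

Their proof first computes the indicators of closed polyhedra. It passes to relative interiors by inclusion--exclusion over all sets of facets, and then collects the terms that belong to the same face to bound the size. To exclude one hidden layer, it examines the breakpoints of a network of minimum size. This is the only proof of the full statement that we know. The recent classification of depths by Hu and Xu~\cite{HX} quotes it for the sufficiency of two layers. For their necessity, it shows that on any hyperplane a network with one hidden layer is differentiable almost everywhere or almost nowhere.

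In this paper we replace both halves of the argument by something more direct. For sufficiency, we pick a sample point in each polyhedron $P$ of the complex, and a full-dimensional polyhedron $Q$ of the complex that contains this point. An input lies in the relative interior of $P$ exactly when it has the same position as the sample point with respect to every facet hyperplane of $Q$. One neuron tests this, and its output weight is the value of the function at the sample point. No terms cancel, and the size can be read off the formula. For necessity, we observe that on the corners of a tall rectangle each neuron of the first layer depends on only one coordinate.

Several ingredients are known. Computing halfspaces in the first layer and conjunctions in the second is classical; see Lippmann~\cite{Lip}. Longo, Opschoor, Disch, Schwab and Zech~\cite[Lemma~2.9]{LODSZ} test a system of equations and strict inequalities with one neuron in the second layer, and our neurons are of this kind. Sharing two neurons per facet hyperplane is the idea behind the count in~\cite{KCB}. Closest to our construction is that of Hu, Jin and Xu~\cite[Theorem~8]{HJX}, who use the same layout, with further activations, for piecewise polynomials on simplicial meshes of bounded domains. Section~\ref{sec:discussion} completes the comparison.

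\section{Formal statement of results}

\subsection{Definitions and notations}

\subsubsection{Polyhedral theory}
A \emph{polyhedron} is the solution set of finitely many inequalities $\ell(x)\geq 0$ with $\ell:\R^n\to\R$ affine. Its \emph{faces} are the nonempty sets obtained by turning some of these inequalities, possibly none, into equations. They do not depend on the system chosen~\cite[Section~8.3]{Sch}. A nonempty polyhedron $P$ has a nonempty relative interior, written $\mathring P$. We quote no other facts about polyhedra.

\begin{definition}
A \emph{complex} is a finite family $\cP$ of nonempty polyhedra, called \emph{cells}, with union $\R^n$, such that
\begin{itemize}
\item[(A)] two cells that meet intersect in a face of both;
\item[(B)] all faces of cells are cells.
\end{itemize}
A cell of dimension $n-1$ is a \emph{wall}, and its affine hull is a \emph{wall hyperplane}.
\end{definition}

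\begin{definition}
A complex is \emph{compatible} with $f:\R^n\to\R$ if $f$ is constant on $\mathring P$ for every cell $P$. The class $\PWC_n$ of \emph{piecewise constant} functions consists of those $f$ that have a compatible complex. We write $\cP_f^*$ for a compatible complex with the fewest cells.
\end{definition}

Counting the empty set as a cell would only weaken the upper bounds below.

\subsubsection{Neural network terminology}
Let $\sigma(t)=1$ for $t>0$ and $\sigma(t)=0$ for $t\leq 0$. On vectors, $\sigma$ acts coordinatewise.

\begin{definition}
A \emph{linear threshold network} with $k$ hidden layers of widths $w_1,\dots,w_k$ is given by affine maps $T_i:\R^{w_{i-1}}\to\R^{w_i}$, $1\leq i\leq k+1$, where $w_0=n$ and $w_{k+1}=1$. It \emph{computes} the function $T_{k+1}\circ\sigma\circ T_k\circ\dots\circ\sigma\circ T_1$, and its \emph{size} is $w_1+\dots+w_k$. The class of functions computed with $k$ hidden layers is $\LT_n(k)$.
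\end{definition}

\subsection{Our contributions}

Our main contribution is a simpler proof of the following theorem.

\begin{theorem}[Khalife, Cheng and Basu]\label{thm:main}
We have $\LT_1(1)=\PWC_1$, whereas $\LT_n(1)\subsetneq\PWC_n$ for $n\geq 2$. For all $n\geq 1$ and $k\geq 2$,
\[
\LT_n(2)=\LT_n(k)=\PWC_n ,
\]
and every $f\in\PWC_n$ is computed by a network with two hidden layers and size at most $3|\cP_f^*|$.
\end{theorem}

The network in our proof is, in general, within one neuron of the smallest possible. This is the content of the next statement, which the proof of Theorem~\ref{thm:main} does not use.

\begin{proposition}\label{prop:sharp}
Let $\cP$ be a complex compatible with $f$, with $s\geq 2$ cells and $h$ wall hyperplanes.
\begin{enumerate}
\item Two hidden layers of widths $2h$ and $s-1$ suffice to compute $f$, and $2h\leq s-1$.
\item If the $s$ values of $f$ on the relative interiors of the cells are linearly independent over $\Q$, then every network with $k\geq 2$ hidden layers that computes $f$ has $w_1\geq 2h$ and $w_k\geq s-1$.
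\end{enumerate}
Hence, for nonconstant $f$, the size bound in Theorem~\ref{thm:main} improves to $2|\cP_f^*|-2$. In every dimension this bound is attained with $|\cP_f^*|$ arbitrarily large.
\end{proposition}

Section~\ref{sec:prelim} records two elementary facts about complexes. Section~\ref{sec:proofs} proves the two results above, and Section~\ref{sec:discussion} relates the proofs to earlier ones and to an open question.

\section{Preliminary results for polyhedral complexes}\label{sec:prelim}

Fix a complex in $\R^n$. Both lemmas are standard, and we prove them to keep the argument self-contained.

\begin{lemma}\label{lem:signs}
Every $y\in\R^n$ lies in the relative interior of exactly one cell $P$. If $Q=\{x:\ell(x)\geq 0\text{ for all }\ell\in K\}$, with $K$ finite, is any cell containing $y$, then
\begin{equation}\label{eq:signs}
\mathring P=\{x:\sgn\ell(x)=\sgn\ell(y)\text{ for all }\ell\in K\}.
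\end{equation}
\end{lemma}

\begin{proof}
An affine function with a local minimum on an affine space is constant there. So a valid inequality that is tight at a relative interior point of a polyhedron is tight on the whole polyhedron.

Turn the inequalities of $Q$ that are tight at $y$ into equations. This gives a face $P$ of $Q$, which is a cell by (B). The right side of~\eqref{eq:signs} consists of the points of $P$ where the remaining inequalities are strict, so it contains $y$ and lies in $\mathring P$. Conversely, the remaining inequalities are strict at $y\in P$, hence on all of $\mathring P$. This proves~\eqref{eq:signs}. If $y$ is also in the relative interior of a cell $P'$, then the common face $P\cap P'$ meets the relative interiors of both cells, so it equals both.
\end{proof}

\begin{lemma}\label{lem:walls}
Every $y\in\R^n$ lies in a cell that is an intersection of closed halfspaces bounded by wall hyperplanes.
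\end{lemma}

\begin{proof}
The union of the $n$-dimensional cells is closed. It is also dense, since the other cells lie in finitely many hyperplanes. So $y$ lies in an $n$-dimensional cell $Q$. Describe $Q$ by an irredundant system, which is empty if $Q=\R^n$. All its inequalities are strict at an interior point $u$ of $Q$. For each of them, say $\ell\geq 0$, some point $v$ violates it and no other. The segment from $u$ to $v$ crosses $\{\ell=0\}$ at a point where all the other inequalities are strict. Thus the face $Q\cap\{\ell=0\}$ has dimension $n-1$, and it is a wall by (B).
\end{proof}

\section{Main proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

\medskip

We treat one hidden layer first, and then two.

\begin{proposition}\label{prop:one}
We have $\PWC_1\subseteq\LT_1(1)$. For $n\geq 2$, the function $q(x)=\sigma(\sigma(x_1)+\sigma(x_2)-1)$ belongs to $\LT_n(2)$ but not to $\LT_n(1)$.
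\end{proposition}

\begin{proof}
A function $f\in\PWC_1$ is locally constant outside a finite set $Z$. Write $f(z^\pm)$ for its one-sided limits. Then
\[
f(x)-\sum_{z\in Z}\Big[\big(f(z^+)-f(z)\big)\sigma(x-z)+\big(f(z^-)-f(z)\big)\sigma(z-x)\Big]
\]
is locally constant at the points of $Z$ as well. It is therefore constant, and $f\in\LT_1(1)$.

For $n\geq 2$, abbreviate $g(u,v,0,\dots,0)$ to $g(u,v)$. We claim that every $g\in\LT_n(1)$ satisfies
\begin{equation}\label{eq:rectangle}
g(1,t)-g(0,t)=g(1,-t)-g(0,-t)\qquad\text{for all large }t.
\end{equation}
By linearity it is enough to check one neuron $g(u,v)=\sigma(au+bv+c)$. If $b=0$, the two sides are identical. If $b\neq 0$, both vanish once $|b|t>|a|+|c|$. For $q$, which is in $\LT_n(2)$ by its definition, the left side is $1$ and the right side is $0$ for every $t>0$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $\cP$ be a complex compatible with $f$, with $h$ wall hyperplanes. Then $f$ is computed by a network with two hidden layers of widths $2h$ and $|\cP|$.
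\end{proposition}

\begin{proof}
Choose an equation $\ell=0$ for each wall hyperplane, and let $L$ consist of the $2h$ functions $\pm\ell$. For each cell $P$ pick a point $y_P\in\mathring P$. By Lemma~\ref{lem:walls}, some cell containing $y_P$ is defined by inequalities $\ell\geq 0$ with $\ell\in L$. Let $L_P\subseteq L$ consist of these functions and their negatives. The pair $(\sigma(t),\sigma(-t))$ encodes the sign of $t$, so Lemma~\ref{lem:signs} says that $x\in\mathring P$ if and only if $\sigma(\ell(x))=\sigma(\ell(y_P))$ for all $\ell\in L_P$. Since the sets $\mathring P$ partition $\R^n$,
\begin{equation}\label{eq:network}
f(x)=\sum_{P\in\cP}f(y_P)\;\sigma\Big(1-\sum_{\ell\in L_P}\big|\sigma(\ell(x))-\sigma(\ell(y_P))\big|\Big).
\end{equation}
As a function of $x$, each absolute value is either $\sigma(\ell(x))$ or $1-\sigma(\ell(x))$. So~\eqref{eq:network} is a network with one neuron for each $\ell\in L$ in the first hidden layer and one for each cell in the second.
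\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Walls are cells, so Proposition~\ref{prop:two} applied to $\cP_f^*$ gives $\PWC_n\subseteq\LT_n(2)$ with size at most $3|\cP_f^*|$. (If $h=0$, the bound leaves room for an idle neuron in the first layer.) Since $\sigma\circ\sigma=\sigma$, we have $\LT_n(2)\subseteq\LT_n(k)$ for $k\geq 2$.

To see that $\LT_n(k)\subseteq\PWC_n$ for every $k\geq 1$, take a network and impose one of the conditions $\leq 0$, $=0$, $\geq 0$ on each coordinate of $T_1(x)$. The nonempty polyhedra obtained in this way cover $\R^n$ and satisfy (B). They satisfy (A) because intersecting two of them turns the conditions on which they differ into equations. By Lemma~\ref{lem:signs}, the first hidden layer is constant on the relative interior of each of them, and hence so is the output. The assertions about $\LT_n(1)$ now follow from Proposition~\ref{prop:one}.
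\end{proof}

\medskip

\noindent\textbf{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
(1) The second-layer neurons in~\eqref{eq:network} sum to $1$, so one of them can be eliminated using the output bias.

The inequality comes from Euler's relation, which we derive by the cutting argument of Lawrence~\cite{Law}. To a finite partition of $\R^n$ into nonempty relatively open convex sets $C$, assign the number $\sum_C(-1)^{n-\dim C}$. Refine the partition by the sign of an affine function. Each part either stays intact or splits into two parts of the same dimension and one of dimension one less, so the number does not change. By the proof of Proposition~\ref{prop:two}, the signs of the functions in $L$ at $x$ determine which $\mathring P$ contains $x$. Refining by all these functions therefore takes $\{\R^n\}$ and $\{\mathring P:P\in\cP\}$ to the same partition. It follows that
\[
\sum_{P\in\cP}(-1)^{n-\dim P}=1 .
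\]
So exactly $(s-1)/2$ cells have odd codimension. The walls are among them, and $2h\leq s-1$.

(2) Each value of a network is the sum of the output bias and some of the $w_k$ output weights. The values thus span a space of dimension at most $w_k+1$ over $\Q$, which gives $w_k\geq s-1$.

Next let $\ell\in L$, and let $W$ be a wall with affine hull $H=\{\ell=0\}$. Finitely many proper affine subspaces of $H$ cannot cover $\mathring W$. So there is a point $y\in\mathring W$ such that every coordinate of $T_1$ that vanishes at $y$ vanishes on $H$. Choose $x$ with $\ell(x)>0$, so close to $y$ that the other coordinates of $T_1$ have the same sign at $x$ as at $y$. Since $x\notin\mathring W$ and the $s$ values are distinct, $f(x)\neq f(y)$. Some coordinate $\lambda$ of $T_1$ must then have $\sigma(\lambda(x))\neq\sigma(\lambda(y))$, which forces $\lambda(y)=0<\lambda(x)$. Hence $\lambda$ is a positive multiple of $\ell$. Different members of $L$ require different coordinates, so $w_1\geq 2h$.

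Finally, part (1) applied to $\cP_f^*$ gives the bound $2|\cP_f^*|-2$. To attain it, take the complex cut out by the hyperplanes $x_1=1,\dots,x_1=h$, which has $s=2h+1$ cells, and choose values as in (2). Then $f$ takes $s$ distinct values, so $|\cP_f^*|=s$. By (2), every network with two hidden layers that computes $f$ has size at least $2h+s-1=2s-2$.
\end{proof}

\section{Discussions and open questions}\label{sec:discussion}

\subsection{Comparison with earlier proofs}

Formula~\eqref{eq:network} replaces Lemmas~2 and~3 of~\cite{KCB} and the regrouping of their terms. The polyhedral facts of Section~\ref{sec:prelim} are not an extra cost, since the original proof relies on them implicitly. (The covering by full-dimensional cells appears later in that paper, as Lemma~4(1).) The neuron of~\cite{LODSZ}, used separately for each cell, proves representability, but the first layer then grows with the total length of the descriptions of all cells. Describing every cell through a full-dimensional one is what lets the walls alone supply the first layer. Unlike~\cite{HJX}, this needs neither simplices nor bounded cells.

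The quadrant indicator $q$ is also the example in~\cite[Proposition~5.4]{HX}, and our formula for $n=1$ is the usual sum of jumps, as in~\cite[Proposition~5.5]{HX}. The idea of looking for an obstruction at infinity is older. Brightwell, Kenyon and Paugam-Moisy~\cite{BKP} use it for networks with a thresholded output, and van Nuland~\cite{vN} separates a smoothed quadrant from one hidden layer by taking limits in almost every direction. Identity~\eqref{eq:rectangle} reduces this idea to four explicit points. It needs no minimal network, breakpoints, limits or generic choices.

Proposition~\ref{prop:sharp}(2) refines the argument for~\cite[Proposition~1]{KCB}, where each hyperplane of breakpoints is charged to one neuron of the first layer. We have not found the exact sizes of Proposition~\ref{prop:sharp} in the literature.

\subsection{Open questions}

Khalife, Cheng and Basu ask whether a third hidden layer can reduce the size exponentially. By Proposition~\ref{prop:sharp}, it saves nothing when the values on the cells are linearly independent over $\Q$. The argument gives no useful bound on the last hidden layer for functions with few values, such as their example $\sigma(x_1\cdots x_n)$, and we leave that case open.

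\end{document}
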